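\documentclass{article}
\usepackage[height=9in,width=6.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\mx}[1]{\mathsf{#1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jopt}{J_{\mathrm{OPT}}}
\DeclareMathOperator{\irr}{irr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Enc}{Enc}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Near-Optimal Szemer\'edi Partitions and Regular Tensor Clusterings\\
in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule

\begin{abstract}
A co-clustering is regular, in the sense of Szemer\'edi, if its blocks look like
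constants plus noise. The known algorithms that compete with the most regular
clustering into $k$ parts take time at least exponential in $k$. We reduce the
dependence on $k$ to $k^{\poly(1/\eps)\log k}$. In this time we find a clustering
with at most $k$ parts and irregularity $O(\mathrm{OPT})+\eps$, and one with
$k\cdot\poly(1/\eps)$ parts and irregularity $\mathrm{OPT}+\eps$. The results hold for
graphs, matrices and tensors of any fixed order. We also prove that under the
Exponential Time Hypothesis the exponent $\log k$ cannot be replaced by
$(\log k)^{1-\zeta}$ for any $\zeta>0$. This remains true if polynomially many parts
are allowed and irregularity $\theta$ may deteriorate to $(\log(1/\theta))^{-4}$.
Under this hypothesis, therefore, no polynomial-time regularity algorithm is even
approximately instance-optimal.
\end{abstract}

\section{Introduction}
Co-clustering partitions the rows and columns of a matrix into homogeneous blocks,
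and tensor clustering does the same for arrays of order $m$. Jegelka, Sra and
Banerjee~\cite{jsb}, following \cite{adk,phg}, studied objectives that add up a loss
over the entries. Their algorithm CoTeC clusters each dimension separately with an
$\alpha$-approximation, and has ratio $O(m\alpha)$ for squared and metric losses. They
interpreted this as a limit on what can be gained by treating the dimensions
jointly, and they proposed simultaneous seeding as a direction for further work.

On noisy data an entrywise guarantee says little. Take a random graph with two equal
communities, and with edge probability $0.6$ inside them and $0.4$ across. The
planted clustering has squared error about $0.24$ per entry, and a single block has
about $0.25$. What distinguishes the planted blocks is that no structure is left in
them. This is measured by the \emph{irregularity}, the average over the blocks of the
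cut norm of the residual~\cite{szem,ls}. In the example it tends to $0$ for the
planted clustering and to $0.1$ for the single block. Three lines of work bear on
minimizing it.
\begin{itemize}
\item \emph{Worst-case regularity.} Every graph has a partition of irregularity at
most $\eps$ whose size is a tower of height $O(\eps^{-2})$, and this height is
needed~\cite{szem,gowers,fl}. Regular partitions can be found in polynomial
time~\cite{adlry}. However, the guaranteed size is of tower type even when the input
has a far smaller regular partition.
\item \emph{Instance-optimal regularity.} If a $\rho$-regular partition with $k$ parts
exists, Fischer, Matsliah and Shapira~\cite{fms} find a $2\rho$-regular one with at
most $k$ parts. Fox, Lov\'asz and Zhao~\cite{flz} do so deterministically, with any
constant above $1$ in place of $2$. These are the closest earlier results. Both use
exhaustive searches whose cost is at least exponential in $k$.
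\item \emph{Dimension-wise clustering.} The analysis of CoTeC uses that refining a
clustering never increases its cost. Irregularity lacks this property. In the
example, splitting the columns into singletons raises it from $o(1)$ to a constant.
\end{itemize}
Since $k$ can be as large as a tower in $1/\eps$, the dependence on $k$ is the main
issue in instance-optimal regularity. It is the subject of this paper.

\subsection{Contributions}
We show that the dependence is $k^{(\log k)^{1-o(1)}}$ at best, under the Exponential
Time Hypothesis (ETH), and that $k^{O(\log k)}$ is attained, with a factor
$\poly(m/\eps)$ in the exponent. Compared with \cite{fms,flz}, we pay either a larger
constant factor in the irregularity or a factor $\poly(m/\eps)$ in the number of parts.

The algorithm still treats one dimension at a time, but it produces a list of
candidates for each. A good combination is specified by $\poly(m/\eps)\log^2k$ bits,
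and this is all the coordination between dimensions that is needed. CoTeC then
reduces the number of clusters to $k$.

Several ingredients are borrowed. Guessing a small sample and solving a linear
program goes back to \cite{akk,lmm}, and Barman~\cite{barman} used it to find one
dense subgraph. Guessing a sample for each of $k$ clusters is exponential in $k$. We
avoid this by letting one linear program choose among all cluster samples, guided by
a second sample that describes the whole clustering. The lower bound uses birthday
repetition~\cite{aim} in the partitioned form of \cite{bpr}, stagewise forcing in the
spirit of Gowers~\cite{gowers}, and the four-cycle test for
quasirandomness~\cite{cgw}. Its main new element is a bilinear gadget in which a
cluster selects a label by leaving a coordinate undetermined.

\section{Background}
\subsection{Tensors}
The input is a rational tensor $\mx A\in[0,1]^{V_1\times\dots\times V_m}$ with $m\ge2$
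and bit size $|\mx A|$. For a measure $\mu$ on a finite set $\Omega$ we write
$\mu(f)=\sum_x\mu(x)f(x)$ and $\|\mu\|_1=\sum_x|\mu(x)|$. A distribution is
\emph{$\Lambda$-spread} if none of its atoms exceeds $\Lambda/|\Omega|$. The empirical
distribution of a tuple $X$ is $\widehat X$. For a tensor, $\|\cdot\|_{L_1}$ is the mean
absolute entry.

\subsection{Regular tensor clustering}
Let $\mu_j$ be a distribution on $V_j$, draw $x_j\sim\mu_j$ independently, and let
$d=\E\,\mx A(x)$. Define
\[
 \irr(\mu_1,\dots,\mu_m)=\max_{f_j:V_j\to[-1,1]}
 \E\bigl[(\mx A(x)-d)f_1(x_1)\cdots f_m(x_m)\bigr]\in[0,1].
\]
A clustering $\C=(\C_1,\dots,\C_m)$ consists of a partition of each $V_j$. Identifying
each cluster with its uniform distribution, we set
\begin{equation}
 J(\C)=\sum_{I_1\in\C_1,\dots,I_m\in\C_m}
 \frac{|I_1|\cdots|I_m|}{|V_1|\cdots|V_m|}\,\irr(I_1,\dots,I_m).
\end{equation}
Let $\jopt(k)$ be the minimum of $J$ with at most $k$ clusters per dimension. In the
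\emph{tied} problem $\mx A$ is symmetric and all $\C_j$ must be equal, both in the
output and in $\jopt$. A graph is always treated as a tied instance. Its $J$ is within
a factor $4$ of the irregularity of \cite{fl,flz} divided by $|V|^2$. A partition is
\emph{equitable} if its cluster sizes differ by at most one.

\subsection{Sampling from blocks}
We use the symmetrization and contraction inequalities~\cite{lt} in the following
form. If $y_1,\dots,y_M$ are i.i.d., $e_1,\dots,e_M$ are independent random signs, and
$\kappa$ is $1$-Lipschitz with $\kappa(0)=0$, then for any bounded class of functions $h$,
\begin{equation}\label{eq:sc}
 \E\sup_h\Bigl|\frac1M\sum_i\kappa(h(y_i))-\E\kappa(h(y))\Bigr|
 \le\frac4M\,\E\sup_h\Bigl|\sum_ie_ih(y_i)\Bigr|.
\end{equation}

Fix $\mathbb I=[-1,1]$ or $\mathbb I=[0,1]$. The \emph{profile set} of
$(\mu_1,\dots,\mu_m)$ consists of the vectors
\[
 \bigl(\E[\mx A f_1\cdots f_m],\ \mu_1(f_1),\dots,\mu_m(f_m)\bigr),
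 \qquad f_j:V_j\to\mathbb I.
\]
The next lemma is a variant of known sampling results for the cut norm~\cite{avkk}.

\begin{lemma}[Profiles]\label{lem:profile}
Draw $X_j\sim\mu_j^{\otimes t}$ independently. Let $\Delta$ be the $\ell_\infty$ Hausdorff
distance between the profile sets of $(\mu_j)$ and $(\widehat X_j)$, plus the absolute
difference of their means $d$. Then $\E\Delta\le9m/\sqrt t$.
\end{lemma}
\begin{proof}
Replace the distributions one at a time. It suffices to treat $\mu_1$. Fix
$f_2,\dots,f_m$ and put $a(x)=\E[\mx A(x,\cdot)f_2\cdots f_m]$. The pairs
$(\mu_1(f_1a),\mu_1(f_1))$ form a compact convex set with support function
$\lambda\mapsto\mu_1(\kappa(\lambda_1a+\lambda_2))$, where $\kappa(s)=\max_{c\in\mathbb I}cs$. The
Hausdorff distance of two such sets is the largest difference of their support
functions over $\|\lambda\|_1\le1$. Uniformly in $\lambda$ and $f_2,\dots,f_m$,
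\[
 \Bigl|\sum_ie_i(\lambda_1a(x_i)+\lambda_2)\Bigr|
 \le\E_y\Bigl|\sum_ie_i\mx A(x_i,y)\Bigr|+\Bigl|\sum_ie_i\Bigr|,
\]
and the right side has expectation at most $2\sqrt t$. By \eqref{eq:sc} the profile set
moves by at most $8/\sqrt t$ in expectation. The mean moves by at most $1/\sqrt t$ in
expectation.
\end{proof}

For a family $\nu=(\nu_a)$ of nonnegative measures on $V$, define a measure on $V^t$ by
\[
 \pi_\nu=\sum\nolimits_a\nu_a^{\otimes t}\big/\|\nu_a\|_1^{t-1},
\]
omitting zero measures. A partition $\C_j$ gives the family $(\mathbf 1_I/|V|)_{I\in\C_j}$.
Then $\pi_{\C_j}$ is the law of $t$ independent points from one cluster, where the cluster
is chosen with probability proportional to its size. Differentiating a summand in
direction $\delta$ gives $t$ terms of norm $\|\delta\|_1$ and one of norm at most
$(t-1)\|\delta\|_1$. Therefore
\begin{equation}\label{eq:stable}
 \|\pi_\nu-\pi_{\nu'}\|_1\le2t\sum\nolimits_a\|\nu_a-\nu'_a\|_1.
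\end{equation}

A \emph{kernel of width $t$} is a function $\phi:V_1^t\times\dots\times V_m^t\to[0,1]$ that is
symmetric within each tuple and computable in time $2^{\poly(mt)}|\mx A|^{O(1)}$. It
defines the objective $\Phi(\C)=\E\,\phi(X_1,\dots,X_m)$, with independent
$X_j\sim\pi_{\C_j}$. Irregularity is the maximum of $s_0-ds_1\cdots s_m$ over profiles $s$
with $\mathbb I=[-1,1]$, so sampling changes it by at most $(m+1)\Delta$. Hence the kernel
$\phi=\irr(\widehat X_1,\dots,\widehat X_m)$ satisfies
\begin{equation}\label{eq:JPhi}
 |J(\C)-\Phi(\C)|\le18m^2/\sqrt t\qquad\text{for every clustering }\C.
\end{equation}

\section{Algorithm and Analysis}
The algorithm, \textbf{Li}st \textbf{Te}nsor \textbf{C}lustering (LiTeC), has three steps.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\begin{enumerate}
\item For each dimension, use seeding and linear programming to compute a list of
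equitable partitions into $K=k\cdot\poly(m/\eps)$ clusters.
\item For each combination of list members, form the tensor of block means and apply
CoTeC with $\ell_1$ loss to get $k$ clusters per dimension. Skip this reduction if $K$
clusters are acceptable.
\item Estimate $J$ for each resulting clustering by sampling, and return the best.
\end{enumerate}
\end{minipage}}

\subsection{Results}
Let $\alpha$ be the ratio of a deterministic polynomial-time algorithm for $k$-median in
$\ell_1$ with unrestricted centers. Restricting centers to data points loses at most a
factor $2$, so local search~\cite{arya} gives $\alpha=7$.

\begin{theorem}[Approximation]\label{thm:upper}
There is an absolute constant $c$ with the following property. Let $k\ge2$,
$0<\eps\le1/2$, and $|V_j|\ge k(m/\eps)^c$ for all $j$. In time
\[
 |\mx A|^{O(1)}\cdot k^{\poly(m/\eps)\log k},
\]
and with probability at least $2/3$, LiTeC finds
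\begin{enumerate}
\item a clustering $\C$ by equitable partitions, each with at most $k(m/\eps)^c$ clusters,
such that $J(\C)\le\jopt(k)+\eps$;
\item a clustering $\D$ with at most $k$ clusters per dimension, such that
$J(\D)\le(1+4m\alpha)\jopt(k)+\eps$.
\end{enumerate}
Both statements also hold for the tied problem.
\end{theorem}

ETH is equivalent to the statement that 3SAT with $N$ variables and $O(N)$ clauses has
no $2^{o(N)}$-time algorithm~\cite{ipz}. For randomized algorithms we assume its
randomized version.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume ETH. There is $\gamma>0$ such that, for every $\zeta\in(0,1)$, no algorithm with
running time $n^{O((\log n)^{1-\zeta})}$ solves the following problem. Given a simple graph
on $n$ vertices, an integer $k=n^{o(1)}$ and a number $\theta=\Theta((\log\log n)^{-\gamma})$,
distinguish between these cases:
\begin{enumerate}
\item some partition into $k$ equal parts has $J\le\theta$;
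\item every partition into at most $n^{1/6}$ parts has $J>(\log(1/\theta))^{-4}$.
\end{enumerate}
\end{theorem}

By \eqref{eq:JPhi}, the irregularity of a given partition can be computed within $\theta$
in time $n^{\poly(1/\theta)}$. So the bound also applies to finding a partition. Since
$\poly(1/\theta)=(\log n)^{o(1)}$, taking $\eps=\theta$ shows that $\log k$ cannot be replaced by
$(\log k)^{1-\zeta}$ in Theorem~\ref{thm:upper}. The threshold in the second case has to
tend to zero, because of the regularity lemma itself.

\subsection{Analysis: Theorem~\ref{thm:upper}, additive case}
Fix any kernel $\phi$ of width $t$, and put
\[
 \eta=1/\lceil100mt/\eps\rceil,\qquad K=k\eta^{-5},\qquad\Lambda=(2K)^{mt}.
\]
A \emph{hybrid} of two clusterings uses, in each dimension, the partition of one or the
other.

\begin{proposition}[Lists]\label{prop:lists}
Suppose $|V_j|\ge k\eta^{-9}$ for all $j$. In time $|\mx A|^{O(1)}k^{\poly(mt/\eps)\log k}$ one
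can compute, for each dimension, a random list of equitable partitions into $K$ clusters
such that the following holds. For every clustering $\C^\circ$ with at most $k$ clusters per
dimension there is another such clustering $\C^*$ for which, with probability at least
$0.9$, some combination $\C$ of list members satisfies
\[
 \Phi(\mathcal H)\le\Phi(\C^\circ)+\eps
 \qquad\text{for all hybrids $\mathcal H$ of $\C$ and $\C^*$.}
\]
In the tied problem one list suffices, and $\C$ and $\C^*$ are tied.
\end{proposition}

We need three lemmas. The first replaces all tests against the other dimensions by a
number of tests that does not depend on the size of the tensor. A function evaluated at
a distribution means its expectation.

\begin{lemma}[Tests]\label{lem:tests}
Let $H:\Omega\times\Omega'\to[0,1]$, $\beta\ge0$ and $\delta>0$. Draw
$M=\lceil16\Lambda^4/(\eta\delta)^2\rceil$ independent uniform points $y_i\in\Omega'$. With probability
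at least $1-\delta$, all $\Lambda$-spread $\mu,\mu'$ on $\Omega$ and $\rho$ on $\Omega'$ satisfy
\[
 \max_i|H(\mu,y_i)-H(\mu',y_i)|\le\beta\quad\Longrightarrow\quad
 |H(\mu,\rho)-H(\mu',\rho)|\le\beta+\eta.
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:sc} to the functions $h=H(\mu,\cdot)-H(\mu',\cdot)$, with
$\kappa(s)=\max(|s|-\beta,0)$. As $|\mu-\mu'|\le\Lambda/|\Omega|$ pointwise,
\[
 \E\sup_h\Bigl|\sum_ie_ih(y_i)\Bigr|
 \le\frac\Lambda{|\Omega|}\sum_{x\in\Omega}\E\Bigl|\sum_ie_iH(x,y_i)\Bigr|\le\Lambda\sqrt M.
\]
By Markov's inequality, the supremum on the left of \eqref{eq:sc} is at most $\eta/\Lambda$
with probability at least $1-\delta$. If all $\kappa(h(y_i))$ vanish, the uniform mean of
$\kappa\circ h$ is then at most $\eta/\Lambda$. Its mean under $\rho$ is therefore at most $\eta$.
\end{proof}

\begin{lemma}[Seeds]\label{lem:seeds}
Let $\mu$ be $D$-spread on $\Omega$, let $\F$ be a finite family of functions $\Omega\to[0,1]$,
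and let $s\ge\eta^{-2}\ln(4|\F|)$. With probability at least $D^{-s}/2$, a uniform
$\sigma\in\Omega^s$ satisfies $|\widehat\sigma(f)-\mu(f)|\le\eta$ for all $f\in\F$.
\end{lemma}
\begin{proof}
Under $\mu^{\otimes s}$ the event has probability at least $1/2$, by Hoeffding's inequality.
This distribution is $D^s$-spread.
\end{proof}

\begin{lemma}[Independent assignment]\label{lem:assign}
Let $|V|=n$. Put each $i\in V$ independently into cluster $I_a$ with probability $p_{ia}$,
for $a\in[K]$, and call the partition $\mathcal P$. Let $\nu_a(i)=p_{ia}/n$. Then
$|\E\pi_{\mathcal P}(g)-\pi_\nu(g)|\le2t^2K/n$ for all $g:V^t\to[0,1]$.
\end{lemma}
\begin{proof}
Let $n_a=\sum_ip_{ia}$, and ignore indices with $n_a=0$. Let $X$ consist of $t$ distinct
points. Given $X\subseteq I_a$, the mean of $|I_a|$ is at most $n_a+t$. By Jensen's inequality,
the expected contribution of $I_a$ to $\pi_{\mathcal P}(X)$ is at least
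\[
 \frac1n(n_a+t)^{1-t}\prod_{i\in X}p_{ia}
 \ \ge\ \Bigl(1-\frac{t^2}{n_a}\Bigr)\frac1n\,n_a^{1-t}\prod_{i\in X}p_{ia}.
\]
This is $1-t^2/n_a$ times the contribution of $\nu_a$ to $\pi_\nu(X)$. That summand of $\pi_\nu$
has mass $n_a/n$, of which a fraction at most $t^2/n_a$ lies on tuples with a repetition.
So the positive part of $\pi_\nu-\E\pi_{\mathcal P}$ has mass at most $2t^2K/n$. Both are
probability measures, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lists}]
Obtain $\C^*$ from $\C^\circ$ by merging, in each dimension, all clusters smaller than
$\eta|V_j|/k$ into the largest one. At most $\eta|V_j|$ indices move, so \eqref{eq:stable} gives
$\Phi(\C^*)\le\Phi(\C^\circ)+4mt\eta$. Fix a dimension $j$, and write $V=V_j$, $n=|V|$ and
$\pi^*=\pi_{\C^*_j}$. Every cluster of $\C_j^*$ is $(k/\eta)$-spread, and $\pi^*$ is
$(k/\eta)^t$-spread. The clustering $\C^*$ is used only in the analysis.

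\smallskip\noindent\emph{Step 1: tests.}
Apply Lemma~\ref{lem:tests} to $\phi$, with $\Omega=V^t$, $\Omega'=\prod_{l\ne j}V_l^t$,
$\beta=21t\eta$ and $\delta=\eta$. Let $\G$ be the family of sampled functions $\phi(\cdot,y_i)$ on
$V^t$. In the tied problem, take the union of these families over all $j$. Next apply the
lemma to each $g\in\G$, with $\Omega=V$, $\Omega'=V^{t-1}$, $\beta=2\eta$ and $\delta=\eta/|\G|$. Let $\F$
be the family of all resulting functions on $V$. Both families are counted with
multiplicity. From now on assume that all these applications succeed.

We have $|\G|\le|\F|$ and $\ln|\F|=O(mt\ln(k/\eta))$. Also
$\ln(2|\G|)\le5mt\ln(2K)\le k\eta^{-2}$, and hence
\begin{equation}\label{eq:union}
 2|\G|e^{-K\eta^2}\le\eta.
\end{equation}

\smallskip\noindent\emph{Step 2: two kinds of seeds.}
Let $s=\lceil\eta^{-2}\ln(4|\F|)\rceil$. Draw $\lceil2(k/\eta)^{ts}\ln(k/\eta)\rceil$ uniform
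\emph{cluster seeds} $\sigma\in V^s$, and equally many uniform \emph{partition seeds}
$\tau\in(V^t)^s$. Each cluster seed defines a polytope
\[
 Q_\sigma=\{\mu:\ \mu\text{ is $(k/\eta)$-spread on $V$ and }
 |\mu(f)-\widehat\sigma(f)|\le\eta\text{ for all }f\in\F\}.
\]
By Lemma~\ref{lem:seeds}, with probability at least $1-2\eta$ every cluster of $\C_j^*$ lies
in some $Q_\sigma$, and some partition seed $\tau^*$ satisfies
$|\widehat{\tau^*}(g)-\pi^*(g)|\le\eta$ for all $g\in\G$.

Discard the empty polytopes and choose a point $\bar\mu_\sigma$ in each of the others. By
sampling, compute numbers $c_{\sigma g}$ that are all within $\eta$ of
$\bar\mu_\sigma^{\otimes t}(g)$, with probability at least $1-\eta$. Two members of $Q_\sigma$ differ by
at most $2\eta$ on $\F$. Replace the $t$ factors one at a time, using Step~1 and the symmetry
of $g$. This gives
\begin{equation}\label{eq:cell}
 |\mu^{\otimes t}(g)-c_{\sigma g}|\le3t\eta+\eta\le4t\eta
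 \qquad(\mu\in Q_\sigma,\ g\in\G).
\end{equation}

\smallskip\noindent\emph{Step 3: a linear program.}
For each partition seed $\tau$, look for weights $w_\sigma\ge0$ and distributions
$\mu_\sigma\in Q_\sigma$ with
\begin{equation}\label{eq:lp}
 \sum_\sigma w_\sigma\mu_\sigma(i)=\frac1n\quad(i\in V),\qquad
 \Bigl|\sum_\sigma w_\sigma c_{\sigma g}-\widehat\tau(g)\Bigr|\le5t\eta\quad(g\in\G).
\end{equation}
All constraints are linear in the variables $w_\sigma\mu_\sigma(i)$, and they force
$\sum w_\sigma=1$. The program for $\tau^*$ is feasible. To see this, assign each cluster of
$\C_j^*$ to a polytope containing it, with its relative size as weight. Average the clusters
assigned to the same polytope, and use \eqref{eq:cell}. Conversely, every solution for
$\tau^*$ satisfies
\begin{equation}\label{eq:frac}
 \Bigl|\sum_\sigma w_\sigma\mu_\sigma^{\otimes t}(g)-\pi^*(g)\Bigr|
 \le4t\eta+5t\eta+\eta\le10t\eta\qquad(g\in\G).
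\end{equation}

\smallskip\noindent\emph{Step 4: rounding.}
Round one solution of each feasible program as follows, and add the result to the list.
We track the values on $\G$ for the seed $\tau^*$. Each of the four stages fails with
probability at most $\eta$.
\begin{enumerate}
\item[(a)] Draw $\mu_1,\dots,\mu_K$ independently from the $\mu_\sigma$, with probabilities
$w_\sigma$, and put $\nu_a=\mu_a/K$. By Hoeffding's inequality and \eqref{eq:union}, each
$\pi_\nu(g)$ is within $\eta$ of the sum in \eqref{eq:frac}.
\item[(b)] The number $h(i)=n\sum_a\nu_a(i)$ is an average of $K$ independent variables in
$[0,k/\eta]$ with mean $1$. Its variance is at most $k/(\eta K)=\eta^4$. Markov's inequality
gives $\frac1n\sum_i|h(i)-1|\le\eta$. Put $p_{ia}=n\nu_a(i)/h(i)$, or $p_{ia}=1/K$ if $h(i)=0$.
Then $\sum_a\|p_{\cdot a}/n-\nu_a\|_1\le\eta$. By \eqref{eq:stable}, passing to the measures
$p_{\cdot a}/n$ changes each value by at most $2t\eta$.
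\item[(c)] Assign the indices independently according to $p$. Since $n\ge K\eta^{-4}$, the
bias in Lemma~\ref{lem:assign} is at most $\eta$. Reassigning one index changes a value by
at most $4t/n$. By McDiarmid's inequality, a deviation above $\eta$ has probability at most
$2e^{-\eta^2n/(8t^2)}\le2e^{-K\eta^2}$. By \eqref{eq:union}, all values change by at most $2\eta$.
\item[(d)] Move as few indices as possible to make the partition equitable. With
$n_a=\sum_ip_{ia}$, stage (b) gives $\sum_a|n_a-n/K|\le\eta n$. Also
$\E\sum_a\bigl||I_a|-n_a\bigr|\le\sqrt{Kn}\le\eta^2n$, so Markov's inequality bounds this sum by
$\eta n$. As $K\le\eta n$, the sizes differ from equitable ones by at most $3\eta n$ in total. At
most $3\eta n/2$ indices move, and each value changes by at most $6t\eta$.
\end{enumerate}
Adding these errors to \eqref{eq:frac}, the resulting partition $\C_j$ satisfies
$|\pi_{\C_j}(g)-\pi^*(g)|\le21t\eta$ for all $g\in\G$.

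\smallskip\noindent\emph{Step 5: combining dimensions.}
All the laws $\pi_{\C_l}$ and $\pi_{\C_l^*}$ are $(2K)^t$-spread, so products of at most $m$ of
them are $\Lambda$-spread. By Step~1, replacing $\C_j^*$ by $\C_j$ in any hybrid changes $\Phi$ by
at most $22t\eta$. Every hybrid therefore has value at most
$\Phi(\C^\circ)+26mt\eta\le\Phi(\C^\circ)+\eps$.

The total failure probability is at most $9m\eta<0.1$. Since $s=\poly(mt/\eps)\log k$, there are
$k^{\poly(mt/\eps)\log k}$ tests and seeds. All the work is polynomial in this number and in
$|\mx A|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, Case 1]
Use the irregularity kernel with $t=\lceil(18m^2/\eps)^2\rceil$, and let $\C^\circ$ minimize $J$.
By \eqref{eq:JPhi} and Proposition~\ref{prop:lists}, some combination $\C$ satisfies
\begin{equation}\label{eq:hybrid}
 J(\mathcal H)\le U:=\jopt(k)+3\eps
 \qquad\text{for all hybrids $\mathcal H$ of $\C$ and $\C^*$.}
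\end{equation}
In particular $J(\C)\le U$. By sampling, estimate $\Phi$ within $\eps$ for all combinations,
with failure probability at most $0.01$. The combination with the smallest estimate has
$J\le U+4\eps$. Rescaling $\eps$ completes the proof.
\end{proof}

\subsection{Analysis: Theorem~\ref{thm:upper}, case of $k$ clusters}
The bound on the hybrids shows that the tensor of block means can itself be clustered
cheaply in $\ell_1$. We then use the combination argument of \cite{adk,jsb}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, Case 2]
Take $\C$ as in \eqref{eq:hybrid}. Let $\mx P_j$ and $\mx P_j^*$ be the operators that average
along dimension $j$ over the clusters of $\C_j$ and $\C_j^*$. Put
\[
 \mx R=\mx P_1\cdots\mx P_m\mx A,\qquad
 \mx B_j=\Bigl(\prod\nolimits_{l\ne j}\mx P_l\Bigr)\mx A.
\]
In each block of $\C$, test the residual with $f_l=1$ for $l\ne j$, and with $f_j$ equal to
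the sign of its mean on each slice. This shows that $\|\mx B_j-\mx R\|_{L_1}\le J(\C)\le U$. The
same argument, applied to the hybrid that uses $\C^*$ only in dimension $j$, gives
$\|\mx B_j-\mx P_j^*\mx B_j\|_{L_1}\le U$. Hence
\[
 \|\mx R-\mx P_j^*\mx B_j\|_{L_1}\le2U.
\]
The tensor $\mx P_j^*\mx B_j$ has at most $k$ distinct slices along dimension $j$. So the
$k$-median algorithm, run on the slices of $\mx R$, gives a partition $\D_j$ and a tensor of
centers $\mx X_j$ with $\|\mx R-\mx X_j\|_{L_1}\le2\alpha U$. Send identical slices to the same nearest
center, so that $\D_j$ coarsens $\C_j$. In the tied problem $\mx R$ is symmetric, and we use
the same partition in all dimensions.

Let $\mx Q_j$ average over $\D_j$. It is an $L_1$ contraction that fixes $\mx X_j$, so
$\|\mx R-\mx Q_j\mx R\|_{L_1}\le4\alpha U$. With $\mx Q=\mx Q_1\cdots\mx Q_m$, telescoping gives
$\|\mx R-\mx Q\mx R\|_{L_1}\le4m\alpha U$. Since $\D$ coarsens $\C$,
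\[
 \mx A-\mx Q\mx A=(\mx A-\mx R)+(\mx R-\mx Q\mx R).
\]
A product test function on a block of $\D$ restricts to a product test function on each
block of $\C$ inside it. The first term thus contributes at most $J(\C)$ to $J(\D)$, and the
second contributes at most its $L_1$ norm. Therefore $J(\D)\le(1+4m\alpha)U$. Select among the
reduced clusterings by sampling as before, and rescale $\eps$.
\end{proof}

\subsection{Analysis: Theorem~\ref{thm:lower}}
A Label Cover instance is a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a
relation $\Gamma_{ab}\subseteq\Sigma^2$ for each edge $ab$. Its value is the largest fraction of edges
whose relations a single labeling can satisfy. We use the following theorem of Moshkovitz
and Raz~\cite{mr}, in the form used in \cite{manrub}.
\begin{quote}
For every $\delta=\delta(N)>0$, 3SAT of size $N$ reduces to distinguishing value $1$ from value at
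most $\delta$ for biregular instances with $|E|\le N^{1+o(1)}\poly(1/\delta)$ and
$\log|\Sigma|\le\poly(1/\delta)$. The reduction takes time polynomial in $N$ and in its output size.
\end{quote}
Let $\theta=\Theta((\log N)^{-\gamma})$ be a power of two, and put $\delta=\theta^3$ and
$h=2\log_2(1/\theta)$. Choose $\gamma$ small enough that $|\Sigma|=N^{o(1)}$. If one side has fewer than
$N^{2/3}$ vertices, trying all its labelings takes time $2^{o(N)}$. We may therefore assume that
both sides are larger, so that all degrees are $o(\sqrt{|E|})$.

\subsubsection*{Construction}
\emph{The grid.} Choose a power of two $r$ with $4|E|\le r^2<16|E|$. Hash each side to $[r]$
by a pairwise independent function, independently for the two sides. This places each
edge in a cell of $[r]^2$. An edge shares its cell with probability at most $1/4+o(1)$. By
trying all pairs of hash functions, we find one for which at least half the edges are
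alone in their cells. Keep these edges and call their cells \emph{occupied}. At least $1/32$
of the cells are occupied. Each hash class contains at most $r$ endpoints of kept edges, and
we give them distinct \emph{slots} in $[r]$.

\smallskip\noindent\emph{Codes and probes.}
For each message length, let $\Enc$ be a binary code of relative distance at least $1/4$ whose
length is a power of two and polynomial in the message length. A Reed--Solomon code
concatenated with a Hadamard code will do.

A \emph{probe} $u$ consists of a pairwise independent random subset of $\Sigma$ of density $\theta$
and a uniform code position. It is described by $O(\log N)$ uniform bits. For
$y\in(\mathbb F_2^h)^\Sigma$, compute $\psi_u(y)$ by zeroing the coordinates outside the subset,
encoding the result, and reading the chosen position. Probes have two properties.
\begin{enumerate}
\item[(P1)] For each $\ell\in\Sigma$, the function $\psi_u$ ignores coordinate $\ell$ with probability at
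least $1-\theta$.
\item[(P2)] If $y$ and $\tilde y$ differ in at least $1/\theta$ coordinates, then
$\psi_u(y)\ne\psi_u(\tilde y)$ with probability at least $1/8$.
\end{enumerate}
For (P2), the second moment method shows that the subset contains a differing coordinate
with probability at least $1/2$.

\smallskip\noindent\emph{Records.}
Let $w=\Theta(rh|\Sigma|\log N)$ be a power of two. A \emph{record} $\omega=(z,p,x,\xi)$ is any choice of
\begin{itemize}
\item an address $z=(v,u,i)$, with $v\in[r]$, a probe description $u$, and $i\in[w]$;
\item a pointer $p$ to a position of $\Enc(z)$;
\item a table $x\in(\mathbb F_2^h)^{[r]\times\Sigma}$ and a mask $\xi\in\mathbb F_2^w$.
\end{itemize}
The address has $O(\log N)$ bits and the pointer has $O(\log\log N)$ bits. In a uniform record
all fields are independent.

Consider a row record $\omega$ and a column record $\omega'$, whose fields are primed. If the cell
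$(v,v')$ is occupied, let $ab$ be its edge, and let $x_a,x'_b\in(\mathbb F_2^h)^\Sigma$ be the table
entries in the slots of $a$ and $b$. Define these $\mathbb F_2$-valued functions of $(\omega,\omega')$:
\begin{enumerate}
\item[(F1)] each bit of $p$, and each bit of $p'$;
\item[(F2)] $\Enc(z)_{p'}$, and $\Enc(z')_p$;
\item[(F3)] $\psi_{u'}(x_a)$, and $\psi_u(x'_b)$;
\item[(F4)] $\xi_{i'}+\xi'_i+\sum_{(\ell,\ell')\in\Gamma_{ab}}\langle x_{a\ell},x'_{b\ell'}\rangle$.
\end{enumerate}
The functions (F3) and (F4) are zero if the cell is not occupied. Number all the functions
as $F_s$, $s\in\mathbb Z_L$, where $L=O(\log\log N)$.

The graph is bipartite. Each side consists of the pairs $(\omega,s)$ of a record and a
\emph{type} $s\in\mathbb Z_L$. Row $(\omega,s)$ is adjacent to column $(\omega',s')$ when
$F_{s+s'}(\omega,\omega')=1$. The graph can be built in time $\poly(n)$, and its order $n$ satisfies
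\begin{equation}\label{eq:size}
 \log_2n=(1+o(1))w\le N^{1/2+o(1)},\qquad\log\log n=\Theta(\log N).
\end{equation}

\subsubsection*{Completeness}
\begin{lemma}\label{lem:complete}
If the value is $1$, some partition into $k=n/2^{w+rh}=n^{o(1)}$ equal parts has $J\le\theta$.
\end{lemma}
\begin{proof}
Let $\ell(\cdot)$ be a satisfying labeling, and give unused slots arbitrary labels. Each part
fixes the side, the type and the whole record, except for the mask and the $r$ table
entries $x_{a,\ell(a)}$. Since $\log k=O(rh|\Sigma|)=o(w)$, we have $k=n^{o(1)}$.

Blocks within one side are constant, and so are blocks of (F1) and (F2). By (P1), at most
a $\theta$ fraction of the blocks of (F3) are not constant. On a block of (F4) with an occupied
cell, only one summand depends on both the row and the column. Up to a row sign and a
column sign, $(-1)^F$ therefore equals
\[
 (-1)^{\langle x_{a,\ell(a)},\,x'_{b,\ell(b)}\rangle},
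\]
where both vectors are uniform in $\mathbb F_2^h$. The Hadamard matrix has spectral norm
$2^{h/2}$, so $|\E(-1)^Ffg|\le2^{-h/2}=\theta$ for all test functions $f,g$. Subtracting the mean at
most doubles this bound, and returning to $\{0,1\}$ values halves it.
\end{proof}

\subsubsection*{Soundness}
Given a row partition and a column partition of a binary matrix $F$, draw a uniform row
$\omega$ and a uniform row $\tilde\omega$ in the same cluster. Independently, draw columns
$\omega',\tilde\omega'$ in the same way. Let
\[
 \square F=F(\omega,\omega')+F(\tilde\omega,\omega')+F(\omega,\tilde\omega')+F(\tilde\omega,\tilde\omega')
 \pmod2.
\]

\begin{lemma}[Four-cycles]\label{lem:cycle}
If the co-clustering of $F$ has irregularity $\iota$, then
\[
 \Pr[F(\omega,\omega')\ne F(\tilde\omega,\omega')]\le2\Pr[\square F=1]+2\iota.
\]
The same holds with rows and columns exchanged.
\end{lemma}
\begin{proof}
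By averaging, it suffices to treat one block. Let $S=(-1)^F$ have mean $d$ on it. For fixed
$\tilde\omega,\tilde\omega'$, the sign $(-1)^{\square F}$ is $S(\omega,\omega')$ times a product test function.
Hence $1-2\Pr[\square F=1]\le|d|+2\iota$. The minority value of $S$ has frequency $(1-|d|)/2$, so
the two entries differ with probability at most $1-|d|$.
\end{proof}

\begin{lemma}\label{lem:sound}
If the value is at most $\delta$ and $N$ is large, every partition into at most $n^{1/6}$ parts has
$J>(\log(1/\theta))^{-4}$.
\end{lemma}
\begin{proof}
Suppose a partition violates this. Restrict it to each of the $2L$ classes given by side and
type. Restricting to a sub-block cannot increase the unnormalized cut norm, and recentering
at most doubles it. So for every pair of types, the induced co-clustering of $F_{s+s'}$ has
irregularity at most $\iota=8L^2J$. As $\log(1/\theta)=\Theta(\log\log N)$, we have $L\iota=o(1)$.

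For any type on one side and any function, some type on the other side selects that
function. The first three statements below therefore hold uniformly for all types, and
symmetrically for rows and columns.

\smallskip\noindent\emph{Pointers agree.}
For (F1) we have $\square F=0$. Lemma~\ref{lem:cycle} and a union bound over the bits give
$\Pr[p\ne\tilde p]\le2L\iota=o(1)$.

\smallskip\noindent\emph{Addresses agree.}
For $F=\Enc(z)_{p'}$ we have $\square F=0$ whenever $p'=\tilde p'$. Hence
$\Pr[\Enc(z)_{p'}\ne\Enc(\tilde z)_{p'}]=o(1)$. The pointer $p'$ is uniform and independent of the
rows, so the distance of the code gives $\Pr[z\ne\tilde z]=o(1)$.

\smallskip\noindent\emph{Tables differ in few labels.}
Let $\mathcal E$ be the event that $z=\tilde z$ and $(v,v')$ is occupied. On $\mathcal E$, put
$T_a=\{\ell:x_{a\ell}\ne\tilde x_{a\ell}\}$. The first function in (F3) depends on the column only
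through $z'$, so $\Pr[\square F=1]=o(1)$. The probe $u'$ is independent of the rows and of $v'$.
Lemma~\ref{lem:cycle} and (P2) give
\[
 \Pr[\mathcal E\text{ and }|T_a|\ge1/\theta]=o(1).
\]
This probability does not depend on the column type, because $v'$ is uniform for every type.
The same bound holds for the sets $T'_b$ defined from the columns.

\smallskip\noindent\emph{The function \textup{(F4)} has few odd four-cycles.}
Fix a pair of types that selects (F4). Suppose that both pairs of addresses agree. If the cell
is not occupied, then $\square F=0$. If it is occupied, the masks cancel and
\[
 \square F=\sum_{(\ell,\ell')\in\Gamma_{ab}}
 \langle x_{a\ell}+\tilde x_{a\ell},\ x'_{b\ell'}+\tilde x'_{b\ell'}\rangle.
\]
This vanishes unless $T_a\times T'_b$ meets $\Gamma_{ab}$. Let $q$ be the probability that the
addresses agree, the cell is occupied, both sets have size below $1/\theta$, and their product
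meets $\Gamma_{ab}$. Then $\Pr[\square F=1]\le q+o(1)$.

To bound $q$, define a random labeling. For each $v\in[r]$, draw $(\omega,\tilde\omega)$ conditioned on
$\omega$ having that value of $v$. Give each vertex $a$ with a slot in hash class $v$ a uniform label
from $\{\ell:x_{a\ell}\ne\tilde x_{a\ell}\}$, if this set is nonempty. Label the other side independently
in the same way, and label all remaining vertices arbitrarily. In the original experiment
$(v,v')$ is uniform on $[r]^2$, and distinct occupied cells hold distinct edges. So this
labeling satisfies at least $r^2q\theta^2$ edges in expectation. It follows that
$q\le\delta|E|/(r^2\theta^2)\le\theta$. By Lemma~\ref{lem:cycle},
\begin{equation}\label{eq:constant}
 \Pr[F(\omega,\omega')\ne F(\tilde\omega,\omega')]=o(1).
\end{equation}

\smallskip\noindent\emph{The masks give a contradiction.}
Call $\xi+\tilde\xi$ \emph{balanced} if its Hamming weight lies in $[w/4,3w/4]$. For a fixed
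$\omega$, Hoeffding's inequality shows that at most a $2e^{-w/8}$ fraction of all records give an
unbalanced sum. Each cluster therefore contributes at most $2e^{-w/8}$ to the probability of
an unbalanced sum. By \eqref{eq:size} and $(\ln2)/6<1/8$, this probability is at most
$2n^{1/6}e^{-w/8}=o(1)$.

On $\mathcal E$, the sum $F(\omega,\omega')+F(\tilde\omega,\omega')$ equals $(\xi+\tilde\xi)_{i'}$ plus a term that does
not involve $i'$. The index $i'$ is uniform and independent of the rows and of the other fields
of $\omega'$. So the probability in \eqref{eq:constant} is at least $\frac14(\frac1{32}-o(1))$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, an algorithm for the stated problem decides
3SAT. By \eqref{eq:size}, it does so in time $2^{O((\log n)^{2-\zeta})}\le2^{N^{1-\zeta/2+o(1)}}$, which
contradicts ETH.
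\end{proof}

\subsection{Implications}
Proposition~\ref{prop:lists} holds for every kernel. We give two further applications.
Table~\ref{tab:summary} collects the results on regularity.

\subsubsection{Szemer\'edi's original definition}
Write $d(S,T)$ for the edge density between two vertex sets. A pair $(I,I')$ is
\emph{$\rho$-regular} if $|d(S,T)-d(I,I')|\le\rho$ for all $S\subseteq I$ and $T\subseteq I'$ of relative size
at least $\rho$. An equitable partition is $\rho$-regular if all but a $\rho$ fraction of its ordered
pairs of parts are.

\begin{corollary}\label{cor:classical}
Let $k\ge2$ and $0<\eps\le1/2$. Suppose an $n$-vertex graph has an equitable $\rho$-regular
partition into $k$ parts. Then an equitable $(\rho+\eps)$-regular partition into at most
$k\cdot\poly(1/\eps)$ parts can be found, with probability at least $2/3$, in time
$n^{O(1)}k^{\poly(1/\eps)\log k}$.
\end{corollary}
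\begin{proof}
If $n\le k\cdot\poly(1/\eps)$, return the singletons. Otherwise the size condition of
Proposition~\ref{prop:lists} holds, and all parts below have at least $1/\eps$ vertices.

Call a pair of distributions \emph{$\rho$-smooth} if $|\E(\mx A-d)fg|\le\rho\,\E f\,\E g$ for all
$[0,1]$-valued $f,g$ with means at least $\rho$. A $\rho$-smooth pair of parts is $\rho$-regular.
Conversely, a $\rho$-regular pair is $(\rho+\eps)$-smooth. Indeed, a function $f:I\to[0,1]$ is a convex
combination of indicators of sets of size at least $\lfloor\sum_if(i)\rfloor$.

Take $\mathbb I=[0,1]$ and $t=\poly(1/\eps)$ in Lemma~\ref{lem:profile}, so that $\Delta\le\eps^3/6$ with
probability at least $1-\eps$. On this event, if the pair or its sample is $\rho'$-smooth with
$\rho'\le1$, then the other is $(\rho'+\eps)$-smooth. To see this, take a profile $s$ of the other with
$s_1,s_2\ge\rho'+\eps$. Comparing it with a profile at distance at most $\Delta$ gives
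$|s_0-ds_1s_2|\le\rho's_1s_2+6\Delta\le(\rho'+\eps)s_1s_2$.

Let $\phi$ indicate that the sample is not $(\rho+2\eps)$-smooth. This is a bilinear condition on
two polytopes, so it can be checked on their $2^{O(t)}$ pairs of vertices. The promised
partition has $\Phi\le\rho+O(\eps)$. By Proposition~\ref{prop:lists} and selection by sampling, so does
our output. A pair that is not $(\rho+3\eps)$-smooth has $\E\phi\ge1-\eps$. Such pairs therefore make up
at most a $\rho+O(\eps)$ fraction of all pairs. Rescale $\eps$.
\end{proof}

The lower bound transfers as well. A partition into equal parts with $J\le\theta$ is
$\theta^{1/4}$-regular, since a pair that is not $\rho$-regular has irregularity above $\rho^3$. In the
other direction, an equitable $\rho$-regular partition has $J=O(\rho)$.

\subsubsection{Bregman objectives}
For a convex $f$ on $[0,1]$, the block-average Bregman cost of \cite{jsb} is
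$\E f(\mx A)-f(d)$ per entry of a block. Use the same expression on the sample, scaled to
$[0,1]$ and rounded, as a kernel. Its first term is unbiased, and $d$ changes by at most
$m/\sqrt t$ in expectation. So for a fixed, efficiently computable, H\"older continuous $f$,
width $t=\poly(m/\eps)$ suffices, and Case~1 of Theorem~\ref{thm:upper} holds for the mean
Bregman cost. This covers $f(x)=x\log x$ with no lower bound on the entries.

\begin{table}[ht]
\centering
\caption{Competing with the best partition into $k$ parts. Factors $\poly(m/\eps)$ are omitted
from the exponents. The last row assumes ETH.}\label{tab:summary}
\smallskip
\begin{tabular}{l|l|l|l}
Guarantee & Parts & Dependence on $k$ & Source\\\hline
$\rho$-regular $\to(1+\eps)\rho$-regular & $k$ & at least exponential & \cite{flz}\\
$\rho$-regular $\to(\rho+\eps)$-regular & $k\poly(1/\eps)$ & $k^{O(\log k)}$ & Cor.~\ref{cor:classical}\\
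$J\le\jopt(k)+\eps$ & $k\poly(m/\eps)$ & $k^{O(\log k)}$ & Thm.~\ref{thm:upper}\\
$J\le O(m)\jopt(k)+\eps$ & $k$ & $k^{O(\log k)}$ & Thm.~\ref{thm:upper}\\
$\jopt(k)\le\eps\ \to\ J\le(\log(1/\eps))^{-4}$ & $k^{O(1)}$ & not $k^{(\log k)^{1-\zeta}}$ & Thm.~\ref{thm:lower}\\\hline
\end{tabular}
\end{table}

\section{Conclusions}
A nearly optimal regular clustering can be found in time quasi-polynomial in the number of
clusters, and under ETH this is essentially the best possible. For squared and metric losses,
one clustering per dimension already gives a constant factor at any fixed
order~\cite{jsb}. For regularity, a quasi-polynomial list per dimension is enough, while under
ETH no polynomial-time method gives a constant factor.

The results concern the dependence on $k$. The polynomials in $m/\eps$ are large, and we make
no claim of practicality. We have not determined the best factor achievable with $k$ clusters
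in quasi-polynomial time, or whether the additive term $\eps$ can be removed.

\end{document}
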